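# Time-Entanglement QKD: The Least High-SNR Disagreement of Nearly Uniform Raw Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-entanglement quantum key distribution (TE-QKD), detector jitter of standard deviation $\sigma$ makes Alice's and Bob's raw keys disagree. Boutros and Soljanin showed that $N$ unit bins per frame give $\frac{2}{\sqrt\pi}(1-\frac1N)\sigma$ symbol errors per photon, to first order in $\sigma$. We ask how small the coefficient of $\sigma$ can be when any number of photons are binned jointly, with arbitrary bins and labels. The binning is held fixed as $\sigma\to0$, and the key entropy must be within $\delta$ nats per photon of $\log N$. For every fixed $\delta>0$, as $N=2^m\to\infty$, the least coefficient is asymptotic to $e^{-\delta}\sqrt{8e/\log N}$ for symbol errors and to $e^{-\delta}\sqrt{16e/\log\log N}$ for bit errors. Unit bins with Gray labels are thus suboptimal by an unbounded factor. In contrast, for uniform binary keys and $N\le1024$, no binning lowers their coefficient by more than 19%.

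## I. Introduction

TE-QKD draws several raw key bits from each entangled photon pair. Alice and Bob record where their photons fall within a time frame and round these positions to bins. Jitter sometimes places the two photons in different bins. The resulting errors are corrected over a public channel, and their number sets the redundancy that an algebraic decoder needs.

Boutros and Soljanin [1, Prop. 1] proved that, under Gaussian jitter, the symbol error probability satisfies
$$P_e\sim\frac{2}{\sqrt\pi}\Big(1-\frac1N\Big)\sigma,\qquad\sigma\to0.\tag{1}$$
With Gray labels, (1) also counts the bit errors per photon. Their analysis of Reed–Solomon and BCH codes starts from this formula. Al-Qahtani, Li, and Boutros [2] later found conditions under which decoding turns (1) into an exponentially small error probability. Both works bin one photon at a time.

There are reasons to expect that (1) is the best possible. A typical error already costs only one bit, and Gray labeling is optimal for the usual fixed constellations [3]. On the other hand, Kindler, O'Donnell, Rao, and Wigderson [4] tiled $\mathbb R^n$ by unit-volume cells of area $\mathcal O(\sqrt n)$, against $2n$ for the cube. Novaga and Song [5] recently studied the least area of high-dimensional tiles using the Gaussian multi-bubble theorem of Milman and Neeman [6]. Area, however, only measures how often a whole block is wrong. A boundary crossing can change many key digits, so digit errors depend on the bins and the labels together.

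This paper optimizes both and finds the exact asymptotic constants for large frames. To our knowledge, even the orders of these two minima were not previously known.

Sec. II fixes notation and lists the results, and Sec. III defines joint binning. Sec. IV relates the entropy of a key digit to its error rate. Sec. V proves the lower bounds, and Sec. VI constructs binnings that meet them asymptotically.

## II. Notation and Main Contributions

Throughout, $N=2^m$ and logarithms are natural. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\mathcal I(p)=\phi(\Phi^{-1}(p))$. The binary entropy function is $H_2$, with inverse taken in $[0,\frac12]$. The Hamming distance is $d_H$. For $K\ge1$ we put
$$\psi_K(z)=\min\{z/\sqrt K,\ \sqrt z\}.$$
The two key formats are treated together through
$$(M,\lambda)=(\log N,\,1)\ \text{ for $N$-ary keys},\qquad (M,\lambda)=(\log m,\,\sqrt2)\ \text{ for binary keys}.$$

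Our results concern the error coefficient $\kappa$ and the entropy deficiency $\delta$ defined in Sec. III.

- For fixed $\delta\ge0$ and $N\to\infty$, every binning of every block length has $\kappa\ge(1-o(1))\lambda e^{-\delta}\sqrt{8e/M}$, see Theorem 1.
- For fixed $\delta>0$, this bound is asymptotically attained, see Theorem 2 and Corollary 1.
- For binary keys, an explicit lower bound holds at every frame size, see Proposition 1 and Table I.

## III. PPM Channel Model with Joint Binning

We use the pulse position modulation (PPM) model of [1]. Alice and Bob observe $U+Z_1$ and $U+Z_2$, where $U$ is uniform on $[0,N[$ and $Z_1,Z_2$ are independent $\mathcal N(0,\sigma^2)$ jitters. A frame is valid if both observations lie in $[0,N[$. The vectors $X,Y\in[0,N[^n$ collect $n$ independent valid frames.

A *binning* is a measurable map $f$ from $[0,N[^n$ to $\mathbb Z_N^n$ ($N$-ary keys) or to $\{0,1\}^{nm}$ (binary keys). Its coordinates $f_i$ are called *digits*. Both parties use the same map, since fixed maps that differ on a set of positive measure leave an error floor. Define
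$$\kappa(f)=\lim_{\sigma\to0}\frac{\mathbb E\,d_H(f(X),f(Y))}{n\sigma},\qquad \delta(f)=\log N-\frac1nH(f(U^n)),$$
where $U^n$ is uniform on $[0,N[^n$. Let $\kappa^*(N,\delta)$ be the infimum of $\kappa(f)$ over all $n$ and all $f$ with $\delta(f)\le\delta$.

Let $\Omega=\,]0,N[^n$, and let $\operatorname{Per}(\cdot\,;\Omega)$ denote perimeter inside $\Omega$. Put
$$\rho_i=\frac1{2N^n}\sum_a\operatorname{Per}(\{f_i=a\};\Omega),\qquad\rho=\frac1n\sum_i\rho_i.$$

**Lemma 1.** *The limit $\kappa(f)$ exists in $[0,\infty]$ and equals $2\rho/\sqrt\pi$.*

*Proof.* Let $s=\sqrt2\sigma$. Integrating out $U$ shows that the density of $(X,Y)$ is $N^{-n}$ times the $\mathcal N(0,s^2I)$ density of $y-x$, times a border factor. That factor is uniformly at most $1+o(1)$, and it tends to $1$ uniformly on compact subsets of $\Omega^2$.

For a measurable set $D$, an open cube $\Omega'\subseteq\Omega$, and a vector $g$, consider
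$$\frac1s\int_{x,\,x+sg\in\Omega'}|1_D(x+sg)-1_D(x)|\,dx.$$
This quotient is at most the variation of $1_D$ along $g$ in $\Omega'$, and it converges to that variation as $s\to0$ [7, Ch. 3]. For a standard Gaussian $g$, the mean variation is $\sqrt{2/\pi}\operatorname{Per}(D;\Omega')$. Letting $\Omega'$ increase to $\Omega$ gives
$$\frac1\sigma\mathbb P\big(1_D(X)\ne1_D(Y)\big)\to\frac{2}{\sqrt\pi}\frac{\operatorname{Per}(D;\Omega)}{N^n}.$$
Sum over the sets $D=\{f_i=a\}$. Each digit error is counted twice. ∎

Unit bins have $\rho=1-1/N$, which recovers (1). From now on we assume $\rho<\infty$.

## IV. Raw Key Digits Seen Through Gaussian Noise

Extend $f$ to be even and $2N$-periodic in each coordinate. The reflections create no perimeter on the mirror hyperplanes. Let $V$ be uniform on $(\mathbb R/2N\mathbb Z)^n$, fix $\tau>0$, and set
$$A=f(V),\qquad W=V+\sqrt\tau\,G,$$
where $G$ is an independent standard Gaussian vector. The variance $\tau$ is a proof parameter, unrelated to the jitter.

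We first show that $W$ leaves any key of large entropy uncertain. Write
$$\Psi(d)=\tfrac12\log\big(1+2\pi e\tau e^{-2d}\big)-1.81\sqrt\tau/N.$$

**Lemma 2.** *Let $A'$ be a finite-valued function of $V$ that is even in each coordinate. If $H(A')\ge n(\log N-d)$, then $H(A'|W)\ge n\Psi(d)$.*

*Proof.* Since $\Psi$ decreases, we may assume equality in the hypothesis. Let $\bar V\in[0,N]^n$ be the folded version of $V$, so that $h(\bar V|A')=nd$. Let $\bar W=\bar V+\sqrt\tau G'\in\mathbb R^n$, with $G'$ an independent standard Gaussian vector.

We can generate $W$ from $\bar W$ by independent sign changes and reduction modulo $2N$. Hence
$$I(A';W)\le h(\bar W)-h(\bar W|A').$$
The entropy power inequality [8], applied to each value of $A'$ and averaged by Jensen's inequality, gives
$$h(\bar W|A')\ge\tfrac n2\log(e^{2d}+2\pi e\tau).$$

A coordinate of $\bar W$ has density $(1-a-b)/N$, where $a=\Phi(-y/\sqrt\tau)$ and $b=\Phi((y-N)/\sqrt\tau)$. The function $-(1-a)\log(1-a)$ is concave and vanishes at $0$, so it is subadditive. Since $-\int\Phi\log\Phi=0.903\ldots$, we get
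$$h(\bar W)\le n\big(\log N+1.81\sqrt\tau/N\big).$$
Substitute these bounds in $H(A'|W)=H(A')-I(A';W)$. ∎

Given $W=w$, digit $i$ partitions standard Gaussian space through $g\mapsto f_i(w+\sqrt\tau g)$. Its cells have measures $p_{i,a}(w)=\mathbb P(A_i=a|W=w)$. The *Gaussian area* $\mathcal A_i(w)$ of this partition is half the sum of the Gaussian-weighted perimeters of its cells. Fubini's theorem gives
$$\mathbb E\,\mathcal A_i(W)=\sqrt\tau\rho_i.\tag{2}$$

We use two isoperimetric theorems.

- Two cells of measures $p$ and $1-p$ have Gaussian area at least $\mathcal I(p)$ [9].
- For $2\le q\le n+1$, among partitions of $\mathbb R^n$ into $q$ cells of prescribed positive Gaussian measures, the area is minimized by the Voronoi cells of $q$ equidistant points [6].

Adding unused coordinates changes neither measures nor area, so the second lower bound holds for every $q$. Its use with Gaussian averaging, and the exponential clock estimate in the next proof, appear in [5].

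**Lemma 3.** *For every $\varepsilon>0$ there is $K=K(\varepsilon)$ such that every finite partition with cell measures $p_a$ and Gaussian area $\mathcal A$ satisfies*
$$\lambda\sum_ap_a\,\psi_K(\log(1/p_a))\le(1+\varepsilon)\mathcal A.$$
*Here $\lambda=1$ in general, and $\lambda=\sqrt2$ is allowed for two cells.*

*Proof.* Discard null cells. An optimal partition has the form $a^*(g)=\arg\max_a(g_a+h_a)$ for some constants $h_a$. Its interface normals are $(e_b-e_a)/\sqrt2$. By the divergence theorem, cell $a$ has perimeter $\sqrt2\,\mathbb E[g_a;a^*=a]$. Thus $\mathcal A\ge\mathbb Eg_{a^*}/\sqrt2$.

Any random index $a'$ with the same law as $a^*$ has $\mathbb Eh_{a'}=\mathbb Eh_{a^*}$, and therefore $\mathbb Eg_{a'}\le\mathbb Eg_{a^*}$. Take the index minimizing the independent exponential clocks $-\log\Phi(g_a)/p_a$. It has law $(p_a)$. Given $a'=a$, the variable $g_a$ has distribution function $\Phi^{1/p_a}$. Hence
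$$\mathcal A\ge\frac1{\sqrt2}\sum_ap_a\,\omega(1/p_a),\qquad\omega(v)=\int_{\mathbb R}(\Phi-\Phi^v).$$
The function $\omega$ is concave and strictly increasing, with $\omega(1)=0$ and $\omega(v)\sim\sqrt{2\log v}$. So $(1+\varepsilon)\omega(v)/\sqrt2$ exceeds $\sqrt{\log v}$ for large $v$. On the remaining bounded range it is at least $(\log v)/\sqrt K$, once $K$ is large.

For two cells, let $p\le\frac12$ be the smaller measure. The left side is at most $\sqrt2\,p(\sqrt{\log(1/p)}+1)$, which is asymptotic to $\mathcal I(p)$ as $p\to0$. For $p$ bounded away from $0$, use instead the bound $\sqrt2H_2(p)/\sqrt K$ and take $K$ large. ∎

Define the surprise of digit $i$ and its local mean by
$$\iota_i=-\log p_{i,A_i}(W),\qquad z_i=\mathbb E[\iota_i|V].$$
By symmetry, $z_i$ is even in each coordinate of $V$. The next lemma says that a digit with large local mean $z_i$ costs boundary area in proportion to $\sqrt{z_i}$.

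**Lemma 4.** *We have $\operatorname{Var}(\sqrt{\iota_i}\,|V)\le\frac12$. Moreover, for every $\varepsilon>0$ there is $\theta=\theta(\varepsilon)$ such that*
$$\lambda\,\mathbb E\,\psi_\theta(z_i)\le(1+\varepsilon)^2\sqrt\tau\rho_i.\tag{3}$$

*Proof.* Drop the index $i$. An event $D$ of Gaussian measure $p$ satisfies $|\mathbb E[G|D]|^2\le2\log(1/p)$, by Jensen's inequality and the Gaussian moment generating function. Hence
$$\tau|\nabla\log p_a|^2\le2\log(1/p_a).$$
For fixed $V$, it follows that $\sqrt\iota$ is a $2^{-1/2}$-Lipschitz function of $G$. The Gaussian Poincaré inequality $\operatorname{Var}F(G)\le\mathbb E|\nabla F|^2$ proves the first claim.

Take $K$ from Lemma 3 and put $y=\mathbb E[\psi_K(\iota)|V]$. By (2),
$$\lambda\mathbb Ey\le(1+\varepsilon)\sqrt\tau\rho_i.$$
For $F=(\sqrt\iota-\sqrt K)_+$, the Poincaré inequality gives
$$\mathbb E[F^2|V]\le y^2+\tfrac12\mathbb P(\iota>K|V).$$
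We have $\iota=F^2+2\sqrt K\psi_K(\iota)-K$ when $\iota>K$, and $\iota=\sqrt K\psi_K(\iota)$ otherwise. Therefore
$$z\le y^2+2\sqrt K\,y.$$
Set $\theta=K(2+1/\varepsilon)^2$. If $y\ge\sqrt K/\varepsilon$, then $\sqrt z\le(1+\varepsilon)y$. Otherwise $z/\sqrt\theta\le y$. In both cases $\psi_\theta(z)\le(1+\varepsilon)y$. ∎

## V. Lower Bounds on the Rate of Raw Key Disagreement

### A. Binary Keys at Any Frame Size

**Proposition 1.** *Let $f$ be a binary binning with $\delta(f)\le\delta$. For every $\tau$ with $\Psi(\delta)>0$,*
$$\kappa(f)\ge\frac{2m}{\sqrt{\pi\tau}}\ \mathcal I\Big(H_2^{-1}\big(\Psi(\delta)/m\big)\Big).\tag{4}$$

*Proof.* We first check that $\mathcal I\circ H_2^{-1}$ is increasing and convex. At $p=\Phi(-t)$ with $t>0$, its slope is $t/\Lambda(t)$, where $\Lambda(t)=\log(\Phi(t)/\Phi(-t))$.

The hazard rate $\phi(t)/\Phi(-t)$ is convex [10], and $\Lambda'(t)$ is the sum of its values at $t$ and $-t$. Thus $\Lambda'$ increases for $t>0$. Since $\Lambda(0)=0$, the slope $t/\Lambda(t)$ decreases in $t$, and so increases in $p$.

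By Lemma 2, the average of $\mathbb EH_2(p_{i,1}(W))$ over the $nm$ digits is at least $\Psi(\delta)/m$. By (2), $\sqrt\tau\rho_i\ge\mathbb E\,\mathcal I(p_{i,1}(W))$. Jensen's inequality and Lemma 1 give (4). ∎

### B. Large Frames

Using Lemma 2 once does not give the sharp constant. We apply it to a family of keys, obtained by suppressing the most surprising digits at each point. Suppressing a digit costs about $M$ nats, and the remaining key must still obey the lemma.

**Theorem 1.** *Fix $\delta\ge0$. For both key formats, as $N\to\infty$,*
$$\kappa^*(N,\delta)\ge(1-o(1))\,\lambda e^{-\delta}\sqrt{8e/M}.$$

*Proof.* Take any sequence of binnings with $N\to\infty$ and deficiency at most $\delta$. Their block lengths are arbitrary. It suffices to treat sequences along which $\rho\sqrt M$ is bounded.

Fix $\tau,\varepsilon,t>0$. Define the set $S=\{i:z_i>Mt\}$, which is a function of $V$, and put
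$$\nu=\frac1n\mathbb E|S|,\qquad \alpha=M\nu,\qquad \Sigma=\frac1n\sum_i\mathbb E[z_i;\,i\notin S].$$
By (3) and Markov's inequality, $\nu=\mathcal O(1/M)$. We construct a key $A'$, even in each coordinate of $V$, such that
$$H(A|A')\le n(\alpha+o(1)),\qquad H(A'|W)\le n(\Sigma+o(1)).\tag{5}$$
For the second inequality, we bound each $H(A'_i|W)$ by the expected log loss of a predictor.

*$N$-ary keys.* Replace the digits in $S$ by an erasure symbol. Then $H(A|A')\le\mathbb E|S|\log N=n\alpha$.

Let $\nu_i=\mathbb P(i\in S)$. Predict an erasure with probability $\nu_i$, and the value $a$ with probability $(1-\nu_i)p_{i,a}(W)$. The expected loss is $H_2(\nu_i)+\mathbb E[z_i;i\notin S]$. Since $\sum_iH_2(\nu_i)\le nH_2(\nu)=o(n)$, we obtain (5).

*Binary keys.* Flip the digits in $S$. Then
$$H(A|A')\le H(S)\le nmH_2(\nu/m)\le n\nu\log(em/\nu)=n(\alpha+o(1)).$$
Predict the value $a$ with probability $(1-m^{-2})p_{i,a}(W)+m^{-2}/2$. For $i\notin S$, the loss is at most $\iota_i+2m^{-2}$.

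For $i\in S$, the loss is at most $1$ when $\iota_i\ge1$, and it is always at most $\log(2m^2)=\mathcal O(M)$. On $\{i\in S\}$, Lemma 4 and Chebyshev's inequality give $\mathbb P(\iota_i<1|V)=\mathcal O(1/M)$. The total expected loss is thus at most $n(\Sigma+2/m+\mathcal O(\nu))$, which proves (5).

*Combining the thresholds.* Let $\beta=\log(1+2\pi e\tau e^{-2\delta})$. Lemma 2, (5), and the concavity of the logarithm yield
$$\Sigma\ge\Psi(\delta+\alpha)-o(1)\ge\tfrac\beta2e^{-2\alpha}-o(1).$$
Put $Z(t)=\frac1n\sum_i\mathbb E\min\{z_i,Mt\}$, which equals $\Sigma+t\alpha$. For every fixed $t>0$,
$$\liminf Z(t)\ge\min_{\alpha\ge0}\Big(\tfrac\beta2e^{-2\alpha}+t\alpha\Big)=\begin{cases}\frac t2\big(1+\log\frac\beta t\big),&t\le\beta,\\[2pt] \frac\beta2,&t>\beta.\end{cases}\tag{6}$$

Direct integration shows that $\psi_\theta(z)\ge\frac14\int_\theta^\infty\min\{z,v\}\,v^{-3/2}dv$. Summing (3) over the digits and substituting $v=Mt$ gives
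$$\frac{(1+\varepsilon)^2}{\lambda}\sqrt{\tau M}\,\rho\ \ge\ \frac14\int_{\theta/M}^\infty Z(t)\,t^{-3/2}dt.$$
Against $t^{-3/2}dt$, the right side of (6) integrates to $3\sqrt\beta$ over $]0,\beta]$ and to $\sqrt\beta$ over $]\beta,\infty[$. Fatou's lemma gives
$$\liminf\rho\sqrt M\ge\lambda(1+\varepsilon)^{-2}\sqrt{\beta/\tau}.$$
As $\varepsilon$ and $\tau$ tend to $0$, the right side tends to $\lambda e^{-\delta}\sqrt{2\pi e}$. Lemma 1 completes the proof. ∎

The minimizer in (6) satisfies $t=\beta e^{-2\alpha}$. This suggests building the key from many layers of digits whose precisions decrease geometrically.

## VI. Joint Binning Codes

Fix $0<\delta_0<\delta_1<\delta$ and let $N$ be large. Choose $C=2^k$ with $M^5\le C<2M^5$, and set
$$\mu=\lceil M\rceil,\quad n=\mu^3,\quad R=\frac{\mu M}{n},\quad J=\Big\lfloor\frac{\log C}{R}\Big\rfloor,\quad r=J\mu,\quad B=2\pi e^{1-2\delta_0}.$$
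Then $R\sim1/M$ and $r=\Theta(M^2\log M)=o(n)$. Layer $j\in\{0,\dots,J-1\}$ has precision
$$b_j=\frac{2RB}{\mu}e^{-2Rj}+Be^{-2RJ},$$
and $q_j$ denotes the $\mathcal N(0,I/b_j)$ density on $\mathbb R^n$. Summing a geometric series gives
$$\mu\sum_j\sqrt{b_j}\le\frac{\sqrt{2RB\mu}}{1-e^{-R}}+\frac{r\sqrt B\,e^R}{C}=(1+o(1))\sqrt{2Bn/M}.\tag{7}$$

Divide $[0,N[^n$ into coarse cubes of side $C$, and write $\bar x=x\bmod C$. The key combines the index of the coarse cube with a random *fine word* $\chi(\bar x)$. All random choices below are made once and are public.

### A. $N$-ary Keys

For each layer $j$, take $\mu$ independent unit-rate Poisson processes of points $(c,T)\in\mathbb R^n\times\,]0,\infty[$. Give every point an independent uniform mark in $\mathbb Z_N$. In each process, the *winner* at $x$ is the point minimizing $T/q_j(x-c)$. The fine word $\chi(x)$ lists the marks of the $r$ winners.

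The key consists of $\chi(\bar x)$ and an injective encoding of the coarse cube in $n-r$ symbols. Such an encoding exists because $N^r=e^{nRJ}\le C^n$.

The selection rule is the Poisson functional representation of [11]. The marks play the role of random binning in distributed source coding.

### B. Binary Keys

For each layer, take one such Poisson process, now with marks uniform in $\{1,\dots,L\}$, where $L=n(m-k)$. Put $\mu'=\mu+\mu^{2/3}$. A point of layer $j$ is *active* at $x$ if $T<\mu'q_j(x-c)$. The fine word $\chi(x)\in\{0,1\}^L$ indicates which marks are carried by active points, as in a Bloom filter [13].

Let $u(x)\in\{0,1\}^L$ concatenate the Gray labels of the $n$ coarse intervals. Let $\pi:\{0,1\}^L\to\{0,1\}^{nk}$ be a uniformly random function. The key is
$$f(x)=\big(u(x)\oplus\chi(\bar x),\ \pi(u(x))\big).$$
The fine information is thus stored as a sparse error pattern on a slowly changing codeword, an idea familiar from matrix embedding [14].

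### C. Error Rate and Entropy

**Lemma 5.** *For fixed $x,x'\in[0,C[^n$ and $\Delta=x'-x$,*
$$\mathbb E\,d_H(\chi(x),\chi(x'))\le(1+o(1))\,\lambda\sqrt{\frac{2Bn}{\pi M}}\,|\Delta|+\mathcal O(|\Delta|^2),$$
*where $o(1)$ refers to $N\to\infty$.*

*Proof.* Consider one process of the $N$-ary scheme, with density $q$ and precision $b$. Put $\ell(c)=q(x'-c)/q(x-c)$. The winner at $x$ has a center $c$ with density $q(x-\cdot)$, and its ratio $E=T/q(x-c)$ is an independent unit exponential. Given these, the other points are Poisson on $\{T'>Eq(x-c')\}$.

Averaging the void probability over $E$, as in [12], gives
$$\mathbb P(\text{same winner at }x'\mid c)=\frac1{1+\mathbb E_{c'}\big(\ell(c')/\ell(c)-1\big)_+}\le\ell(c).\tag{8}$$
Here $c'$ is an independent copy of $c$, and the inequality uses $\mathbb E\ell(c')=1$.

The variable $\xi=\log(\ell(c')/\ell(c))$ is $\mathcal N(0,2b|\Delta|^2)$. So the winner changes with probability at most
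$$\min\{1,\mathbb E(e^\xi-1)_+\}\le\sqrt{b/\pi}\,|\Delta|+\mathcal O(b|\Delta|^2).$$

In the binary scheme, the expected number of points of layer $j$ that are active at exactly one of $x,x'$ is
$$\mu'\|q_j(\cdot+\Delta)-q_j\|_1\le\mu'\sqrt{2b_j/\pi}\,|\Delta|.$$
In either case, sum over the processes and use (7). ∎

Let $\operatorname{vol}(x)$ be the volume of $\{x':f(x')=f(x)\}$, so that $\delta(f)=\frac1n\mathbb E\log\operatorname{vol}(U^n)$.

**Lemma 6.** *In both schemes $\operatorname{vol}(x)\le C^n$. For large $N$ and every fixed $x$,*
$$\mathbb P\big(\operatorname{vol}(x)>e^{n\delta_1}\big)\le M^{-2}.$$

*Proof.* Let $v$ be the volume of $\{x'\in[0,C[^n:\chi(x')=\chi(\bar x)\}$. For $N$-ary keys, $\operatorname{vol}(x)=v$.

For binary keys, each $\bar x'$ has exactly one coarse cube in which the first $L$ key bits match those of $f(x)$. If $\chi(\bar x')\ne\chi(\bar x)$, that cube differs from the cube of $x$, and the last $nk$ bits match with probability $C^{-n}$. Thus $\operatorname{vol}(x)\le C^n$, and its mean over the random function is at most $v+1$.

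We now select $r$ *witness* points, $\mu$ per layer.

- For $N$-ary keys, they are the winners at $\bar x$.
- For binary keys, condition on the numbers and marks of the points active at $\bar x$. Except with probability $Je^{-\mu^{1/3}/4}+\mathcal O(r^2/L)=o(M^{-2})$, every layer has at least $\mu$ active points and all active marks are distinct. In each layer, choose the $\mu$ active points with the smallest marks.

Write $b_{(i)}$ for the precision of witness $i$. In both cases its center is $\bar x+g_i/\sqrt{b_{(i)}}$, where the $g_i$ are independent standard Gaussian vectors. Given the $g_i$, we claim that
$$\mathbb P\big(\chi(\bar x+\Delta)=\chi(\bar x)\big)\le\prod_{i=1}^r\big(e^{-M}+\ell_i\big),\qquad \ell_i=e^{\sqrt{b_{(i)}}\langle g_i,\Delta\rangle-b_{(i)}|\Delta|^2/2}.\tag{9}$$

For $N$-ary keys, the winner survives with probability at most $\ell_i$, by (8). A new winner has the same mark with probability $1/N=e^{-M}$. The processes are independent, so (9) follows.

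For binary keys, the height $T$ of a witness is conditionally uniform, so the witness stays active with probability at most $\ell_i$. Otherwise its mark must be supplied by a point inactive at $\bar x$. This has probability at most $J\mu'/L\le1/m=e^{-M}$. These events are independent for distinct marks, which again gives (9).

Expand (9) over the subsets $\Gamma$ of witnesses that contribute the factor $\ell_i$, and integrate over $\bar x+\Delta\in[0,C[^n$. The empty set contributes $C^ne^{-Mr}\le e^{nR}$.

Suppose that $\Gamma\ne\emptyset$ omits $d$ witnesses, and let $b_\Gamma=\sum_{i\in\Gamma}b_{(i)}$. Integration over all of $\mathbb R^n$ bounds its contribution by
$$e^{-Md}\Big(\frac{2\pi}{b_\Gamma}\Big)^{n/2}\exp\Big(\frac1{2b_\Gamma}\Big|\sum_{i\in\Gamma}\sqrt{b_{(i)}}\,g_i\Big|^2\Big).\tag{10}$$
Except with probability $e^{-r/2}$, the matrix with columns $g_i$ has operator norm at most $\sqrt n+2\sqrt r$ [15, Thm. II.13]. On this event, the last factor of (10) is at most $e^{n/2+o(n)}$ for all $\Gamma$ simultaneously.

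The sum $b_\Gamma$ is smallest when the most precise witnesses are omitted. With $j_0=\lceil d/\mu\rceil$, the inequality $2R\ge1-e^{-2R}$ gives
$$b_\Gamma\ge\sum_{j=j_0}^{J-1}2RBe^{-2Rj}+Be^{-2RJ}\ge Be^{-2Rj_0}.$$
Since $nRj_0\le Md+\mu M$, the quantity (10) is at most
$$(2\pi e/B)^{n/2}e^{o(n)}=e^{n\delta_0+o(n)}.$$

There are $2^r=e^{o(n)}$ subsets. Outside events of probability $o(M^{-2})$, the conditional mean of $\operatorname{vol}(x)$ is therefore at most $e^{n\delta_0+o(n)}$. Markov's inequality finishes the proof. ∎

**Theorem 2.** *Fix $\delta>0$. For both key formats, as $N\to\infty$, there are binnings of $\lceil M\rceil^3$ photons with $\delta(f)\le\delta$ and*
$$\kappa(f)\le(1+o(1))\,\lambda e^{-\delta}\sqrt{8e/M}.$$

*Proof.* Fix $N$ and let $\sigma\to0$. We have $\limsup\mathbb E|X-Y|/\sigma\le\sqrt{2n}$ and $\mathbb E|X-Y|^2=\mathcal O(\sigma^2)$. When $X$ and $Y$ lie in the same coarse cube, Lemma 5 applies.

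They lie in different cubes with probability $\mathcal O(n\sigma/C)$, and in cubes that do not touch with probability $o(\sigma)$. For touching cubes, the mean number of differing digits is $\mathcal O(nk)$ in both schemes. Such crossings add $\mathcal O(nk/C)=o(M^{-1/2})$ to the coefficient. By Fatou's lemma,
$$\mathbb E\,\kappa(f)\le(1+o(1))\,\lambda\sqrt{\frac{4B}{\pi M}}=(1+o(1))\,\lambda e^{-\delta_0}\sqrt{\frac{8e}{M}}.$$

By Lemma 6 and Markov's inequality, with probability at least $1-1/M$, at most a fraction $1/M$ of the points have $\operatorname{vol}(x)>e^{n\delta_1}$. For large $N$, every such realization satisfies
$$\delta(f)\le\delta_1+(\log C)/M\le\delta.$$
One of them has $\kappa(f)\le\mathbb E\kappa(f)/(1-1/M)$. Finally, $\delta_0$ can be taken arbitrarily close to $\delta$. ∎

### D. Summary of Limits at Large and Small Frame Sizes

**Corollary 1.** *For every fixed $\delta>0$, as $N\to\infty$,*
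$$\kappa^*_{N\text{-ary}}(N,\delta)\sim e^{-\delta}\sqrt{\frac{8e}{\log N}},\qquad\kappa^*_{\rm binary}(N,\delta)\sim e^{-\delta}\sqrt{\frac{16e}{\log\log N}}.$$
*Among sequences of binnings whose deficiency tends to $0$, the best coefficients are asymptotic to $\sqrt{8e/\log N}$ and $\sqrt{16e/\log\log N}$, respectively.*

*Proof.* Combine Theorems 1 and 2, using $\log m\sim\log\log N$. For the last claim, apply both theorems with $\delta=1/j$ and take a diagonal sequence. ∎

At vanishing deficiency, the leading term $\lambda\sqrt{8e/M}$ falls below $2/\sqrt\pi$ only when $M>2\pi e\lambda^2$. This means $m\ge25$ for symbols and an astronomically large frame for bits. We have not quantified the $o(1)$ terms, and we do not propose the constructions as practical designs.

For realistic frames, Proposition 1 is the relevant bound. Table I evaluates (4) at $\delta=0$ and $\tau=1/4$, and divides it by the Gray coefficient in (1).

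**Table I.** Lower bound on the bit error coefficient of any uniform binary binning, relative to unit bins with Gray labels (rounded down).

| $N$ | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 512 | 1024 |
|---|---|---|---|---|---|---|---|---|---|---|
| Ratio | 0.82 | 0.86 | 0.86 | 0.85 | 0.84 | 0.83 | 0.83 | 0.82 | 0.81 | 0.81 |

At $N=8$, the frame size of the coding experiments in [1], the possible saving is at most 14%.

## VII. Conclusions

We determined how far the raw key disagreement coefficient of [1] can be reduced for large frames and nearly uniform keys. Joint binning gains a factor of order $\sqrt{\log N}$ for symbols and $\sqrt{\log\log N}$ for bits, and our upper and lower bounds agree in the leading constant. For uniform binary keys and at most 1024 bins, the possible saving is at most 19%.

We have not shown that the same constants are attainable with exactly uniform keys. Our lower bounds also take $\sigma\to0$ for each fixed binning, so the optimum at a fixed positive jitter remains to be determined.
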